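# Outer Bounds by Transformation for the Gaussian Cognitive Interference Channel and the Limits of Partial Pre-Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rini, Tuninetti and Devroye bounded the capacity of the Gaussian cognitive interference channel by transforming it into other such channels, but found no instance where this improved on the intersection of their other outer bounds. We prove that there is none for the target channels they considered. We then give a transformation into a degraded channel with two-antenna receivers which does improve on that intersection. For every non-degraded channel in strong interference, it shows that partial dirty paper coding is optimal at all cognitive rates above $\log(4/\Theta)+O(\sqrt\Theta)$, where $\Theta$ is an explicit measure of the distance from degradedness. Examples show that, as $\Theta\to0$, this threshold cannot be lowered by more than one bit. We also find the entire capacity region for an explicit, power-dependent set of complex cross gains, which contains an ellipse with foci at the S-channel and the degraded channel, and for the channel with no primary direct link when the cognitive power is large enough.

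## I. Introduction

The *cognitive interference channel* [2] is a two-user interference channel in which one transmitter, the *cognitive* one, knows the message of the other, the *primary* one. Its Gaussian version (G-CIFC) was studied in depth by Rini, Tuninetti and Devroye [1], who left two questions about their own tools. Can their *outer bounds by transformation* beat the intersection of their other outer bounds [1, Sec. VII-A]? Does their scheme (E), which pre-codes against the interference only in part, achieve capacity [1, Sec. VIII]? This paper examines how far both tools can be taken.

### A. Past work

**Capacity results.** Capacity is known in weak interference [3], [4], in very strong interference [5], and in the "primary decodes cognitive" regime [1]. The last two are combined in [9] and carried over to a common cognitive message in [10]. For the S-channel, whose cognitive receiver sees no interference, some ranges of parameters are treated in [1], [7], [8].

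**Outer bounds.** In strong interference these results rest on the bound $\mathcal R^{(\rm SI)}$ of [5], [6], or on the capacity region $\mathcal R^{(\rm BC)}$ of a broadcast channel with degraded message sets [1], [7].

**Techniques.** Our converse uses Bergmans' entropy power argument [12], channel enhancement [13], [16], and an auxiliary receiver in the sense of Gohari and Nair [14]. Choosing an auxiliary observation that makes two variables conditionally independent is an idea of Ozarow [15].

### B. Contributions

All the results concern strong interference.

A) **We show that the transformations of [1] cannot improve on $\mathcal R^{(\rm SI)}\cap\mathcal R^{(\rm BC)}$** when the target channel is in weak interference or is bounded by these same two regions (Th. III.1).

B) **We derive an outer bound from a two-antenna transformation** (Th. III.2).

C) **We find the capacity boundary of every non-degraded channel above an explicit cognitive rate** (Th. V.1). As a guarantee for scheme (E), this rate is asymptotically within one bit of the best possible (Th. V.2).

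D) **We find the entire capacity region near the segment joining the S-channel to the degraded channel** (Th. V.3). At all powers the gains covered include an open neighborhood of this segment in the complex plane.

E) **We find the capacity region with no primary direct link**, when the cognitive power exceeds an explicit function of the primary power (Th. V.4). Contrary to a remark in [1, App. A], this channel does not reduce to a broadcast channel.

### C. Organization

Section II gives the model and known results. Section III presents the outer bounds, and Section IV gives conditions under which scheme (E) meets them. Section V proves the capacity results, Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendices.

## II. Gaussian channel model and known results

### A. Channel and notation

The channel is
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+\delta X_2+Z_2,$$
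with $a\in\mathbb C$, $b>1$, $Z_i\sim\mathcal N_{\mathbb C}(0,1)$, and average powers $P_1,P_2>0$. Transmitter 1 knows both messages $W_1,W_2$, transmitter 2 knows $W_2$, and receiver $i$ decodes $W_i$. The standard form has $\delta=1$. We also allow $(\delta,a)=(0,1)$, the channel with no primary direct link. The capacity region is $\mathbf C$.

Logarithms are natural and $\mathcal C(x)=\log(1+x)$. We put
$$c=\delta-ab,\qquad \Pi_1=(\sqrt{P_1}+|a|\sqrt{P_2})^2,\qquad \Pi_2=(b\sqrt{P_1}+\delta\sqrt{P_2})^2 .$$
The channel is *degraded* if $c=0$, and is an *S-channel* if $a=0$.

We identify a Hermitian $2\times2$ matrix $M$ with the form $M(X)=X^\dagger MX$, and write
$$H_1=|X_1+aX_2|^2,\qquad H_2=|bX_1+\delta X_2|^2 .$$
For $M\succeq0$ let $Y_M=M^{1/2}X+Z$ with $Z\sim\mathcal N_{\mathbb C}(0,I)$. Then $Y_{H_i}$ is equivalent to $Y_i$, and $Y_M$ is a degraded version of $Y_{M'}$ if $M\preceq M'$.

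Let $\mathcal K$ be the set of covariance matrices with diagonal $(P_1,P_2)$. For $X\sim\mathcal N_{\mathbb C}(0,K)$ put $K_{1|2}=\mathrm{Var}(X_1|X_2)$, $D_K(M)=\det(I+KM)$ and $r_s(K)=\log D_K(H_2)$.

### B. Known results

**Outer bounds** [1, Ths. II.2, III.3]. The region $\mathcal R^{(\rm SI)}$ is the union over $K\in\mathcal K$ of
$$R_1\le\mathcal C(K_{1|2}),\qquad R_1+R_2\le r_s(K).\tag{1}$$
These bounds hold for either value of $\delta$, since receiver 2 can simulate $Y_1$ after decoding $W_2$. The region $\mathcal R^{(\rm BC)}$ is the capacity region when both transmitters know both messages and receiver 2 decodes both.

**Scheme (E)** [1, (26)]. Let $U_0,T$ be independent $\mathcal N_{\mathbb C}(0,1)$ variables and let $X=pU_0+qT$, where $p,q\in\mathbb C^2$, $|p_i|^2+|q_i|^2=P_i$ and $q_2\ne0$. Put $n_i=1+H_i(q)$, $N_i=n_i+H_i(p)$ and $\kappa=P_2/|q_2|^2$. The following rates are achievable:
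$$\begin{aligned}R_1&\le r_1=I(U_0;Y_1)-I(U_0;X_2)=\log\frac{N_1}{\kappa n_1},\\ R_2&\le r_2=I(X_2;U_0,Y_2)=\log(\kappa n_2),\\ R_1+R_2&\le r_s=\log N_2.\end{aligned}\tag{2}$$
The correlation of the inputs may be complex. The pairs $(p,q)$ with $r_1\ge0$ form a compact set, and $\mathcal R^{(\rm E)}$ is the convex hull of their regions. It contains the point $(0,\mathcal C(\Pi_2))$.

For a given nonsingular covariance $K$, the largest $r_1$ is $\mathcal C(K_{1|2})$, attained only by Costa's pre-coding [11], [1, (26a)]. Hence the largest $R_2$ in $\mathcal R^{(\rm E)}$ at $R_1=\mathcal C(P_1)$ is
$$\mathcal C\Big(P_2\big(|\lambda|^2/P_1+|\delta-b\lambda|^2\big)\Big),\qquad \lambda=\frac{aP_1}{1+P_1}.\tag{3}$$

**Conditional entropy power inequality** [12], [17]. If $V\in\mathbb C^n$ has a density given $W$, the vector $Z\sim\mathcal N_{\mathbb C}(0,I_n)$ is independent of $(V,W)$, and $s\in[0,1]$, then
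$$e^{h(\sqrt sV+\sqrt{1-s}Z|W)/n}\ge s\,e^{h(V|W)/n}+(1-s)\pi e.\tag{4}$$

## III. Outer bounds

### A. Scalar transformations

Let $\delta=1$. Call a standard G-CIFC $(a',b',P_1',P_2')$, with any $b'\ge0$, a *scalar transformation* of our channel if some map $X_1'=AX_1+BX_2$, $X_2'=CX_2$ has two properties. It respects the new power constraints, and it makes each noiseless output a multiple of the original one by a factor of modulus at least one. This is the construction of [1, Th. III.7 and App. E].

**Theorem III.1. Limit of scalar transformations.** *If $b'\le1$, the capacity region of a scalar transformation contains $\mathcal R^{(\rm SI)}$. If $b'>1$, its region $\mathcal R^{(\rm SI)}\cap\mathcal R^{(\rm BC)}$ contains that of the original channel.*

*Proof:* Let $(R_1,R_2)$ satisfy (1), and let $K'$ be the covariance of $X'$. Since $|A|\ge1$ we have $K'_{1|2}\ge K_{1|2}$, and the power at receiver 2 does not decrease. So the pair satisfies (1) for the new channel with $K'$, and this remains true when the diagonal of $K'$ is raised to $(P_1',P_2')$. The map also carries broadcast codes to broadcast codes. This proves the second claim.

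For $b'\le1$ the capacity region [3], [4] is the union over $\alpha\in[0,1]$ of
$$R_1\le\mathcal C(\alpha P_1'),\qquad R_2\le\mathcal C\Big(b'^2P_1'+P_2'+2b'\sqrt{(1-\alpha)P_1'P_2'}\Big)-\mathcal C(b'^2\alpha P_1').$$
Choose $\alpha$ with $\mathcal C(\alpha P_1')=R_1$. Then $|K'_{12}|^2\le(1-\alpha)P_1'P_2'$, so the first term of the second bound is at least $R_1+R_2$. The subtracted term is at most $R_1$. ∎

### B. A two-antenna transformation

Call $(M_0,M_1,M_2,s)$ *admissible* if $s\in[0,1]$, $M_0\succeq0$, $M_2-M_0=|\ell(X)|^2$ for a linear form $\ell$, and
$$M_1=(1-s)M_0+sM_2,\qquad M_1\succeq H_1,\qquad M_2\succeq H_2 .$$
Thus both enhanced receivers observe $Y_{M_0}$, and they differ only in the strength with which they observe $\ell(X)$.

**Theorem III.2. Outer bound.** *For each $(R_1,R_2)\in\mathbf C$ there is $K\in\mathcal K$ such that (1) holds and, for every admissible choice,*
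$$\Psi(R_1,R_2,K):=\frac{e^{R_1}}{D_K(M_1)}\left[s\,e^{R_2}+(1-s)\frac{D_K(M_0)}{1+(M_0)_{11}K_{1|2}}\right]\le1.\tag{5}$$

*Proof:* Take a code of length $n$. Let $K$ be its average second moment matrix, with the diagonal raised to $(P_1,P_2)$. The usual proof of (1) applies with this $K$, up to $o(1)$. Put
$$I_i=\tfrac1nI(X^n;Y_{M_i}^n),\qquad I_i'=\tfrac1nI(X^n;Y_{M_i}^n|W_1).$$
We may take $Y_{M_2}=(Y_{M_0},V)$ and $Y_{M_1}=(Y_{M_0},\sqrt sV+\sqrt{1-s}Z)$, where $V=\ell(X)+Z'$ and $Z,Z'$ are fresh unit noises. Inequality (4) with $W=(W_1,Y_{M_0}^n)$ gives
$$e^{I_1'}\ge s\,e^{I_2'}+(1-s)e^{I_0'}.\tag{6}$$
By Fano's inequality, $I_1'\le I_1-R_1+o(1)$ and $I_2'\ge R_2-o(1)$. Since $W_1$ is independent of $X_2^n$,
$$I_0-I_0'=\tfrac1nI(W_1;Y_{M_0}^n)\le\tfrac1nI(X_1^n;Y_{M_0}^n|X_2^n)\le\mathcal C\big((M_0)_{11}K_{1|2}\big).$$
Gaussian inputs maximize entropy and conditional entropy, so $e^{I_1}\le D_K(M_1)$ and $e^{I_1-I_0}\le D_K(M_1)/D_K(M_0)$. Divide (6) by $e^{I_1}$, insert these bounds, and pass to a subsequence along which $K$ converges. ∎

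*Remark* III.3. We have $\Psi=se^{\phi_1}+(1-s)e^{\phi_2}$, where
$$\phi_1=R_1+R_2-\log D_K(M_1),\qquad \phi_2=R_1-\log\frac{D_K(M_1)}{D_K(M_0)}-\mathcal C\big((M_0)_{11}K_{1|2}\big).$$
Both exponents are convex in $(R_1,R_2,K)$. Indeed $\log\det$ is concave, while $K_{1|2}$ and $D_K(M_1)/D_K(M_0)$ are linear estimation errors and hence minima of affine functions of $K$.

## IV. The inner bound and conditions for its optimality

For $\nu>0$ and $\theta\in[0,1]$ define
$$\mathcal L_{\nu,\theta}(p,q)=\nu r_1+\theta(r_1+r_2)+(1-\theta)r_s,\qquad \Phi(\nu)=\min_\theta\max_{p,q}\mathcal L_{\nu,\theta}.$$
The maximum exists because $\mathcal L\to-\infty$ as $q_2\to0$. A triple $(\theta,p,q)$ is called:

- *optimal* for $\nu$ if $\theta$ attains the minimum and $(p,q)$ maximizes $\mathcal L_{\nu,\theta}$;
- *critical* if it is optimal and either $\theta=0$ or $r_1+r_2\le r_s$;
- a *saddle point* if it is optimal and $\nu r_1+\min\{r_1+r_2,r_s\}=\Phi(\nu)$.

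Saddle points are critical. By the one-sided derivatives of $\max_{p,q}\mathcal L_{\nu,\theta}$ in $\theta$, a minimizing $\theta>0$ has a maximizer with $r_1+r_2\le r_s$, and a minimizing $\theta<1$ has one with $r_1+r_2\ge r_s$. In particular, critical triples exist for every $\nu$.

Consider a critical triple with $\theta>0$ and $r_1>0$. Then $K$ is nonsingular, and we may take $x:=q_2>0$. We use the coordinates $S=X_2/x$ and $U=X_1-q_1S$. Here $U$ is a multiple of $U_0$, with variance $\sigma>0$, and $T=S-\zeta^*U$ for some $\zeta\in\mathbb C$. Put
$$B_1=q_1+ax,\quad B_2=bq_1+\delta x,\quad A_1=1+B_1\zeta^*,\quad A_2=b+B_2\zeta^*,$$
$$J=B_2-bB_1=cx,\quad F=bB_2-\zeta,\quad z=|\zeta|^2,\quad \beta=|B_2|^2,\quad\omega=|A_1|^2 .$$
Then $H_1=|U+B_1S|^2$, $H_2=|bU+B_2S|^2$, and
$$n_i=1+|B_i|^2,\qquad N_i=n_i+\sigma|A_i|^2,\qquad \kappa=1+\sigma z,\qquad A_2=bA_1+J\zeta^*.$$
With $\mu=\nu+\theta$, put also
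$$g=\frac{\theta n_1}{\mu n_2},\quad \chi=\frac{(1-\theta)n_1}{\mu N_2},\quad\varepsilon=\frac{n_1}{N_1},\quad h=1-g,\quad k=hz,$$
$$\Delta=1+k-gb^2,\quad \Sigma=n_1-gn_2=\frac{\nu n_1}{\mu},\quad\Omega=\Delta+z\Sigma,$$
$$w_1=\Sigma\zeta A_2,\qquad w_2=A_1^*J,\qquad\gamma=\sqrt{gn_2/n_1}=\sqrt{1-\Sigma/n_1}.$$

**Lemma IV.1.** *At such a triple $h>0$, $\Delta\ge0$, and*
$$\Delta B_2=x\big[(\varepsilon+k+\chi b^2)\,ab+(1+k+\chi b^2)\,c\big],\tag{7}$$
$$B_1=\zeta+gF,\qquad\Omega=\omega-g|A_2|^2,\qquad h\Omega=\Delta\Sigma+g|J|^2,\tag{8}$$
$$\Delta B_2=h\zeta A_2+J,\qquad\Omega B_2=w_1+w_2,\tag{9}$$
$$\omega/n_1\le|A_2|^2/n_2,\qquad\Delta/h\le\Omega/\Sigma\le\omega/n_1.\tag{10}$$

*Proof:* See Appendix A. ∎

Either of two triangle inequalities is enough for a matching converse:
$$|w_1|+\gamma|w_2|\le|w_1+w_2|,\tag{11}$$
$$h\sqrt{z\omega n_2}+|J|\sqrt{g(1+k+gb^2\beta)}\le\Delta\sqrt{\beta n_1}.\tag{12}$$

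**Lemma IV.2.** *Suppose a critical triple for $\nu$ has $r_1>0$, and either has $\theta=0$ or satisfies (11) or (12). Then $(1+\nu)R_1+R_2\le\Phi(\nu)$ on $\mathbf C$. Moreover, all maximizers of $\mathcal L_{\nu,\theta}$ have the same $r_1$, and one of them forms a saddle point with $\theta$.*

*Proof:* See Appendix B. ∎

**Lemma IV.3.** *Let $R^*\ge0$. Suppose that, for all $\nu>0$, every critical triple with $\theta>0$ and $r_1>R^*$ satisfies (11) or (12). Then $\mathbf C$ and $\mathcal R^{(\rm E)}$ coincide on $\{R_1>R^*\}$. If $R^*=0$, then $\mathbf C=\mathcal R^{(\rm E)}$.*

*Proof:* See Appendix C. ∎

## V. New capacity results

### A. Every non-degraded channel

For $c\neq0$ define
$$\Theta=\frac{|c|}{b}\sqrt{\frac{P_2}{1+\Pi_1}},\qquad R^*=2\log\frac{1+\sqrt{17+16/\Theta}}{2}=\log\frac4\Theta+O(\sqrt\Theta).\tag{13}$$

**Theorem V.1. Capacity above a threshold.** *For every channel with $b>1$ and $c\ne0$, the regions $\mathbf C$ and $\mathcal R^{(\rm E)}$ coincide on $\{R_1>R^*\}$.*

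*Proof:* Take a critical triple with $\theta>0$ and $r_1>R^*$, and let $y=e^{-r_1/2}$. Since $e^{R^*}-e^{R^*/2}=4+4/\Theta$,
$$4y^2(1+1/\Theta)\le1-y.\tag{14}$$
By (2), $y^2(n_1+\sigma\omega)=n_1+\sigma zn_1$, so $zn_1\le\omega y^2$. Hence $\sqrt\omega\le1+|B_1\zeta|\le1+y\sqrt\omega$, that is, $(1-y)\sqrt\omega\le1$.

Also $x^2=P_2/\kappa=P_2n_1/(N_1y^2)$, which gives $b\sqrt{n_1}\le y|J|/\Theta$. Therefore
$$4n_1|\zeta A_2|\le4n_1\big(b\sqrt{z\omega}+z|J|\big)\le4\omega y^2(1+1/\Theta)|J|\le\sqrt\omega\,|J|=|w_2|,$$
where the last inequality uses (14). Since $1-\gamma\ge\Sigma/(2n_1)$, we get $2|w_1|\le(1-\gamma)|w_2|$. This implies (11), and Lemma IV.3 applies. ∎

For comparison, Costa's pre-coding meets $\mathcal R^{(\rm SI)}$ at $R_1=\mathcal C(\alpha P_1)$ under the condition [1, (32a)]
$$P_2|c|^2e^{R_1}\ge(b^2-1)\Big(1+P_1+|a|^2P_2+2\,\mathrm{Re}\{a\}\sqrt{(1-\alpha)P_1P_2}\Big).\tag{15}$$
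If $\mathrm{Re}\{a\}\ge0$, this requires $R_1\ge2\log(1/\Theta)+\log\frac{1-b^{-2}}2$. For fixed $b$ and small $\Theta$, Theorem V.1 halves that threshold. The next theorem shows that little more can be gained.

**Theorem V.2. Limit of scheme (E).** *Let $\delta=1$. If $|1+P_1c|<|a|<1$, then $\mathcal R^{(\rm E)}$ is strictly smaller than $\mathbf C$ at $R_1=\mathcal C(P_1)$. Consequently, for each $t\in(1,2)$ there is a sequence of channels with $\Theta\to0$ on which scheme (E) is suboptimal at $R_1=\log(t/\Theta)+o(1)$.*

*Proof:* Use independent Gaussian inputs and let both receivers decode both messages [1, (24)]. Since $|a|<1<b$, this achieves $R_1=\mathcal C(P_1)$ with
$$R_2=\mathcal C\Big(\frac{|a|^2P_2}{1+P_1}\Big)=\mathcal C\Big(P_2\big(|\lambda|^2/P_1+|a-\lambda|^2\big)\Big).$$
This exceeds (3), because $(1+P_1)|a-\lambda|=|a|$ and $(1+P_1)|1-b\lambda|=|1+P_1c|$.

Now fix $b\in(1,\frac1{t-1})$ and take $ab=1+t/P_1$. For large $P_1$ we have $|1+P_1c|=t-1<a<1$. Letting $P_1\to\infty$ and $P_2/P_1\to\infty$ gives $(1+P_1)\Theta\to t$. ∎

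So the constant $4$ in (13) cannot be replaced by any constant below $2$.

### B. The entire capacity region

Let $\Pi=\max\{\Pi_1,\Pi_2/b^2\}$.

**Theorem V.3. Capacity in an ellipse and a lens.** *Let $\delta=1$ and $b>1$. Then $\mathbf C=\mathcal R^{(\rm E)}$ if*
$$|a|+\Big|a-\frac1b\Big|\le\sqrt{\frac{1+\Pi}{1+b^2\Pi}},\tag{16}$$
*or if $a$ and $c$ are nonzero and make an angle $\varphi\in[0,\pi/2)$ with*
$$\sin\varphi\tan\varphi\le|c|\sqrt{\frac{P_2}{1+\Pi_2}}.\tag{17}$$

Replacing $\Pi$ by $(\sqrt{P_1}+\sqrt{P_2})^2$ in (16) gives an ellipse of gains $a$, all of which satisfy (16). Its foci are the S-channel and the degraded channel, so these two are solved at all powers. The lens (17) keeps a positive width when the powers grow at a fixed ratio. Beyond the degraded channel some shrinking is unavoidable: by Theorem V.2 the scheme fails at $ab=1+1/P_1$ whenever this gives $a<1$.

*Proof:* We apply Lemma IV.3 with $R^*=0$. Appendix D shows that (16) implies (12). Here we show that (17) implies (11).

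By (7), $\Delta B_2$ is a nonzero element of the convex cone spanned by $a$ and $c$, so $\Delta>0$. By (7) and (9), $h\zeta A_2=\Delta B_2-cx$ is in this cone, and hence so is $w_1$. By (8) and (9), so is $w_2=(g|J|^2\zeta A_2+\Omega J)/\Delta$. Therefore
$$\Omega|B_2|=|w_1+w_2|\ge|w_1|+|w_2|\cos\varphi,$$
and it suffices to show that $\gamma\le\cos\varphi$.

By (10) and $\sqrt\omega\le1+\sqrt{zn_1}$,
$$\sqrt\omega\,|J|\cos\varphi\le\Omega|B_2|-|w_1|\le\frac{\Sigma\sqrt\omega}{n_1}\Big(\sqrt\omega\,|B_2|-\sqrt{zn_1n_2}\Big)\le\frac{\Sigma\sqrt\omega}{n_1}|B_2| .$$
Here $\omega\ge\Omega>0$. Since $r_2\le r_s$, we also have $\beta/x^2\le\kappa n_2/P_2\le(1+\Pi_2)/P_2$. Thus
$$1-\gamma^2=\frac{\Sigma}{n_1}\ge|c|\sqrt{\frac{P_2}{1+\Pi_2}}\cos\varphi\ge\sin^2\varphi. \qquad∎$$

### C. The channel with no primary direct link

**Theorem V.4.** *Let $(\delta,a)=(0,1)$, $b>1$ and $P=\min\{P_2,2\}$. If $P_1\ge6(1+P)^4/P^3$, then $\mathbf C=\mathcal R^{(\rm E)}$. This region is strictly larger than that of the broadcast channel obtained by silencing transmitter 2.*

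*Proof:* The hypothesis gives $P_1>60$, and the sum-rate bound in (1) is $\mathcal C(b^2P_1)$. If $P_2\ge2$, the rate (3) is at least $\mathcal C(b^2P_1)-\mathcal C(P_1)$, so time sharing attains all of (1).

Let $P_2<2$. Then $1+\Pi_1\le\frac32P_1$ and $\Theta<\frac12$, and the latter gives $R^*<\log(8/\Theta)$. Choose
$$q=\Big(-\frac{1+P_2}{2\sqrt{P_2}},\ \sqrt{P_2}\Big),\qquad p=\Big(\sqrt{P_1-q_1^2},\ 0\Big).$$
Then $\kappa=1$, $n_1=q_1^2$ and $N_1=P_1$. So $e^{r_1}=P_1/q_1^2$ and $r_1+r_2\ge\mathcal C(b^2P_1)$. The hypothesis reads $P_1\ge96q_1^4/P_2$, whence $e^{2r_1}\ge96P_1/P_2\ge64/\Theta^2$.

Thus the sum-rate bound is attained at some $R_1>R^*$, and by time sharing at every smaller $R_1$. Theorem V.1 covers the larger rates. For either range of $P_2$, the broadcast channel attains this sum rate only at $R_1=0$ [12]. ∎

## VI. Numerical examples

**The threshold.** Take $\delta=1$, $P_1=1000$, $P_2=1$, $b=2$ and $a=\mathrm j/2$. Condition (15) fails for every $\alpha$. Theorem V.1 gives the boundary from $R_1=7.65$ bits up to the maximum of about $9.97$ bits.

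**A transformation that beats the earlier bounds.** Take $\delta=1$, $P_1=P_2=0.01$, $b=4$ and $a=0.3\mathrm j$. The two sides of (16) are about $0.69$ and $0.89$. By Theorem V.3 and (3), $R_1=\mathcal C(P_1)$ forces $R_2<\log1.011$.

At the same $R_1$, the region $\mathcal R^{(\rm SI)}$ allows $R_2=\log(1.17/1.01)$. The region $\mathcal R^{(\rm BC)}$ allows $R_2=\log1.08$, by superposition with the beams $(\sqrt{0.005},-0.1\mathrm j)$ for $W_1$ and $(\sqrt{0.005},0)$ for $W_2$. Their intersection therefore overestimates the primary rate at this point by a factor of more than seven.

## VII. Conclusion and future work

Scalar transformations add nothing to the earlier outer bounds for the targets used in [1], while a second receive antenna turns the same idea into a tight converse for the channels and rates of Section V. Capacity is still unknown in general for $R_1\le R^*$. It also remains open where, between $2$ and $4$, the best constant in (13) lies.

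## Appendix A. Proof of Lemma IV.1

We have
$$\mathcal L=\mu\log(N_1/n_1)+\theta\log n_2+(1-\theta)\log N_2-\nu\log\kappa .$$
Extend this function from $(pp^\dagger,qq^\dagger)$ to all pairs $K_p,K_q\succeq0$ with $K_p+K_q\in\mathcal K$.

The extension has the same maximum. To see this, fix the diagonals. Then $\mathcal L$ depends on the off-diagonal entry of $K_p$ only through $\mathrm{tr}(H_1K_p)$ and $\mathrm{tr}(H_2K_p)$, and is monotone in each. Two closed half-planes through the origin share a ray. So this entry can be moved, without decreasing $\mathcal L$, until $K_p$ is singular. The same holds for $K_q$.

The extended constraint set is convex and strictly feasible. Hence at our maximizer there is a diagonal $\Gamma$ such that $\Gamma-\frac{n_1}\mu\nabla_{K_p}\mathcal L$ and $\Gamma-\frac{n_1}\mu\nabla_{K_q}\mathcal L$ are positive semidefinite and vanish on $p$ and $q$ respectively. These forms are $h'|T|^2$ and $\Delta'|U|^2$ with $h',\Delta'\ge0$. Computing the gradients gives
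$$\Gamma=\varepsilon H_1+\chi H_2+h'|T|^2=(\varepsilon-1)H_1+(\chi+g)H_2+\Sigma|S|^2+\Delta'|U|^2,\tag{18}$$
and therefore
$$H_1-gH_2+h'|T|^2=\Delta'|U|^2+\Sigma|S|^2.\tag{19}$$
Comparing coefficients in $(U,S)$ gives $h'=h$, $\Delta'=\Delta$ and $B_1=\zeta+gF$. If $h=0$, then $\Delta=1-b^2<0$; so $h>0$.

The off-diagonal entry of (18) in $(X_1,X_2)$ vanishes, so $\Delta q_1/x=(\varepsilon-1)a+(\chi+g)b\delta$. With $\delta=ab+c$ this gives (7).

Evaluating (19) at $(U,S)=(1,\zeta^*)$ gives the second identity in (8). Taking determinants in $H_1-gH_2=\Delta|U|^2+\Sigma|S|^2-h|T|^2$ gives the third.

For (9), apply the sesquilinear form of (19) to the vector $(B_2,-b)$, on which $H_2$ vanishes, paired with $(1,0)$ and then with $(1,\zeta^*)$. This gives $J+h\zeta A_2=\Delta B_2$ and $A_1^*J=\Delta B_2-b\Sigma\zeta$. Add $w_1=b\Sigma\zeta+z\Sigma B_2$ to the latter.

The first inequality in (10) is $r_1+r_2\le r_s$. The others follow from it and (8). ∎

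## Appendix B. Proof of Lemma IV.2

If $\theta=0$, then $\Phi(\nu)=\max_K[\nu\,\mathcal C(K_{1|2})+r_s(K)]$, and the bound follows from (1). This function is strictly concave in $K_{12}$, so $r_1$ is unique. A maximizer with $r_1+r_2\ge r_s$ gives a saddle point. From now on $\theta>0$, so $g>0$.

### A. A quadratic

Define
$$\psi(m)=(\beta m-n_2z)(\omega-n_1m)-g|F|^2m,\qquad n_*=1+k+gb^2\beta .$$
We claim that
$$\psi(0)=-n_2z\omega,\qquad\Sigma^2\psi(\Omega/\Sigma)=-gn_2\omega|J|^2,\qquad h^2\psi(\Delta/h)=-gn_*|J|^2.\tag{20}$$
The first is immediate. For the others we use Lagrange's identities
$$\omega+g^2|F|^2=n_1(1+z),\qquad|A_2|^2+|F|^2=n_2(b^2+z).\tag{21}$$
By (8), $\omega\Sigma-n_1\Omega=g(|A_2|^2\Sigma-n_2\Omega)$. Hence
$$\Sigma^2\psi(\Omega/\Sigma)=-gn_2\big[\beta\Omega^2+z|A_2|^2\Sigma^2-\Omega\Sigma(|A_2|^2+\beta z-b^2)\big]=-gn_2|\Omega B_2-w_1|^2,$$
and (9) gives the second claim.

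For the third, put $\eta=1-gb^2$. From $B_1=gbB_2+h\zeta$ we get $n_*=n_1+gh|F|^2$. Then
$$\beta\Delta-n_2k=\eta\beta-k,\qquad h\omega-n_1\Delta=g\big[(b^2-1)n_*-b^2gh|F|^2\big].$$
From $bJ=\eta F-(b^2-1)\zeta$ and $bB_2=\zeta+F$ we get $(b^2-1)(\eta\beta-k)=h\eta|F|^2-|J|^2$. Therefore
$$h^2\psi(\Delta/h)=gn_*\big(h\eta|F|^2-|J|^2\big)-gh|F|^2\big[gb^2(\eta\beta-k)+\Delta\big].$$
The last bracket equals $\eta n_*$, which proves (20).

Put $\bar m=\Omega/\Sigma$ if (11) holds, and $\bar m=\Delta/h$ otherwise. By (9), (10) and (20),
$$\bar m\sqrt{\beta n_1}\ge l_0+l_1,\qquad l_0=\sqrt{-\psi(0)},\quad l_1=\sqrt{-\psi(\bar m)}.\tag{22}$$
Both $\bar m$ and $\beta$ are positive. This follows from $l_1>0$ if $c\ne0$, and from (7) if $c=0$. In particular $\omega>0$.

Also $F\ne0$. Indeed (22) and (10) give $\beta\omega\ge n_1n_2z$. If $F=0$, then $z=b^2\beta$ and $\omega=n_1^2$, and this inequality becomes $1+b^2\beta\ge b^2(1+\beta)$, which is false.

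Next, some $m\in(0,\bar m]$ has $\psi(m)\ge0$. If $z>0$, take $m=t\bar m$ with $t=l_0/(l_0+l_1)$; then $\psi(m)=t(1-t)[\beta n_1\bar m^2-(l_0+l_1)^2]$. If $z=0$, then $\Delta=\Omega>0$ and $\psi(m)=\beta m(\Delta-n_1m)$, so any small $m$ works. Since $\psi(\omega/n_1)<0$, we have $m<\omega/n_1$.

### B. The transformed channel

Define $d\in(0,n_2)$ by $(\omega-n_1m)(n_2-d)=g|F|^2d$. Let $\tau=d/(\Sigma+gd)$ and $s=g\tau\in(0,1)$, and put
$$M_0=m|U|^2+d|S|^2-|T|^2,\qquad M_2=M_0+\frac{|F^*U+(n_2-d)S|^2}{n_2-d},\qquad M_1=(1-s)M_0+sM_2 .$$
We check that this choice is admissible.

- We have $n_2[m(1-1/d)-z]=\psi(m)/(\omega-n_1m)\ge0$. So $d\ge1$, $m\ge z$ and $(m-z)(d-1)\ge z$, that is, $M_0\succeq0$.
- By (21) and (8), $M_2-H_2=\dfrac{\Omega-\Sigma m}{gn_2}|U|^2\succeq0$.
- With $V=S+gF^*U/n_1$, comparison of coefficients gives
$$|T|^2+H_1=n_1|V|^2+\frac\omega{n_1}|U|^2,\qquad|T|^2+M_1=\tau n_1|V|^2+\frac\omega{n_1}|U|^2.\tag{23}$$
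At $(U,S)=(-B_1,1)$ we have $H_1=0$, $M_1\ge0$ and $V=A_1/n_1\ne0$. So $\tau\ge1$ and $M_1\succeq H_1$.

### C. Tangency

Keep these matrices fixed. For an arbitrary scheme $(p,q)$ write $n(M)=1+M(q)$. Then
$$e^{r_2}\le\kappa n(M_2),$$
$$\frac{D_K(M_0)}{1+(M_0)_{11}K_{1|2}}=e^{I(X_2;Y_{M_0})}\le e^{I(X_2;U_0,Y_{M_0})}=\kappa n(M_0),$$
$$e^{-r_1}D_K(M_1)=\kappa n(M_1)\,e^{I(U_0;Y_{M_1})-I(U_0;Y_1)}\ge\kappa n(M_1).$$
Since $n(\cdot)$ is affine, every scheme satisfies $\Psi(r_1,r_2,K)\le1$.

At our triple all three are equalities. The first is an equality because $M_2-H_2$ vanishes on $q$. For the others, note that given $Y_M$ the pair $(U,S)$ has inverse covariance $|U|^2/\sigma+|T|^2+M$. For $M=M_0$ this is diagonal, so $I(X_2;U_0|Y_{M_0})=0$. By (23), $U$ has the same conditional variance for $M=M_1$ as for $M=H_1$.

Thus at our triple $\Psi=1$, $\partial\Psi/\partial R_1=1$ and $\partial\Psi/\partial R_2=sn_2/(\tau n_1)=\theta/\mu$.

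Now vary $K_{12}$, keeping $U$ the same linear form in $X$. Both $\Psi(r_1,r_2,K)$ and $\mathcal L=\mu r_1+\theta r_2+(1-\theta)r_s$ are at a maximum. Comparing their derivatives gives $\mu\nabla_K\Psi=(1-\theta)\nabla r_s$ along $\mathcal K$. By convexity of $\Psi$ and concavity of $r_s$, every $(R_1,R_2,K')$ with $K'\in\mathcal K$ and $\Psi\le1$ therefore satisfies
$$\mu R_1+\theta R_2+(1-\theta)r_s(K')\le\Phi(\nu).\tag{24}$$
Theorem III.2 now gives $(1+\nu)R_1+R_2\le\Phi(\nu)$ on $\mathbf C$.

### D. Uniqueness

Any other maximizer $(r_1',r_2',K')$ gives equality in (24). By Remark III.3 and strict convexity of the exponential, $\phi_1$ is constant on the segment joining it to our triple. So $\log D_K(M_1)$ is affine on this segment. A polynomial with affine logarithm is constant, whence $r_1'+r_2'=r_1+r_2$. If $\theta<1$, the same reasoning gives $r_s(K')=r_s(K)$. Since the values of $\mathcal L$ agree and $\nu>0$, we get $r_1'=r_1$.

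If $\theta=1$, our triple is already a saddle point. If $\theta<1$, all maximizers have the same value of $r_1+r_2-r_s$. This value is both at most and at least zero, so again our triple is a saddle point. ∎

## Appendix C. Proof of Lemma IV.3

We may assume $R^*<\mathcal C(P_1)$. Call $\nu$ *good* if it has a saddle point with $r_1>R^*$. That pair $(p,q)$ forms a saddle point with every minimizing $\theta$. By Lemma IV.2, all optimal triples for a good $\nu$ therefore have the same $r_1$, which we call $r(\nu)$. The point
$$\big(r(\nu),\ \Phi(\nu)-(1+\nu)r(\nu)\big)\tag{25}$$
lies in $\mathcal R^{(\rm E)}$ and on the upper boundary of $\mathbf C$.

When $\nu$ converges to a positive limit, optimal triples have convergent subsequences. Limits of optimal triples are optimal, and limits of saddle points are saddle points. So near a good $\nu$ every critical triple has $r_1$ close to $r(\nu)$. By Lemma IV.2 the good set is open, and $r$ is continuous on it.

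We have $\Phi(\nu)\ge\nu\,\mathcal C(P_1)$, while $r_1+r_2$ and $r_s$ are bounded above. So optimal triples have $r_1\to\mathcal C(P_1)$ as $\nu\to\infty$, and there is a maximal good interval $(\nu_0,\infty)$.

If $\nu_0>0$, then $r(\nu)\to R^*$ as $\nu\downarrow\nu_0$, since otherwise $\nu_0$ would be good. The points (25) then cover the upper boundary of $\mathbf C$ for $R^*<R_1<\mathcal C(P_1)$.

If $\nu_0=0$, the points (25) have a limit point on the line $R_1+R_2=\mathcal C(\Pi_2)$, because $\mathcal C(\Pi_2)\le\Phi(\nu)\le\mathcal C(\Pi_2)+\nu\,\mathcal C(P_1)$. To its left, the boundary of $\mathbf C$ is the segment joining it to $(0,\mathcal C(\Pi_2))$, which lies in $\mathcal R^{(\rm E)}$.

In both cases the endpoints follow by closure. ∎

## Appendix D. Proof that (16) implies (12)

Let $\xi=(\varepsilon+k+\chi b^2)/(1+k+\chi b^2)\in[\varepsilon,1]$, so that $\xi(1+\Pi)\ge n_1$. For $t>0$ put
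$$v_1=t\xi ab,\quad v_2=tc,\quad \ell_i=|v_i|,\quad L=\ell_1+\ell_2,\quad\rho=L^2-|v_1+v_2|^2 .$$
With $L_0=|ab|+|c|$ we have $\rho=t^2\xi(L_0^2-1)$ and $\ell_1+\xi\ell_2=t\xi L_0$. Condition (16) says that $b^2(1+\Pi)(L_0^2-1)\le(b^2-1)L_0^2$. Hence
$$\rho\,b^2n_1\le\rho\,\xi b^2(1+\Pi)\le(b^2-1)(\ell_1+\xi\ell_2)^2.\tag{26}$$
In particular $\rho<L^2$, so $v_1+v_2\ne0$, and $\Delta>0$ by (7).

Take $t=x(1+k+\chi b^2)/\Delta$ and $G=1-x/t\in(0,1)$. Then $B_2=v_1+v_2$ and $bB_1=v_1+Gv_2$, so
$$b^2n_1=b^2+G\beta+(1-G)(\ell_1^2-G\ell_2^2).\tag{27}$$
We show that $\rho(b^2+G\beta)\le(b^2-1)L^2$ by considering three cases.

1. If $\ell_1^2\ge G\ell_2^2$, then $b^2+G\beta\le b^2n_1$ by (27), and (26) applies.
2. If $\ell_1^2\le\xi\ell_2^2$, then $(\ell_1+\xi\ell_2)^2\le\xi L^2$. Also $b^2+G\beta\le b^2(1+\Pi)$, and (26) applies.
3. Otherwise $y=\ell_1/\ell_2$ satisfies $\xi<y^2<G$. Then $\ell_1+\xi\ell_2\le yL$, so (26) gives $\rho\,b^2n_1\le(b^2-1)y^2L^2$. Hence $\beta=L^2-\rho\ge(1-y^2)L^2\ge(1-G)\ell_2^2$. By (27), $b^2n_1\ge b^2+G\beta-\beta(G-y^2)\ge y^2(b^2+G\beta)$, and the claim follows.

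Since $L^2=\beta+\rho$, we have shown that
$$L^2+G\beta\rho\le b^2\beta.\tag{28}$$

Finally put $u_1=bh\zeta A_1/\Delta$, $u_2=(1+k)J/\Delta$ and $G_0=gb^2/(1+k)\le G$. By (9), $B_2=u_1+u_2$ and $bB_1=u_1+G_0u_2$. As $u_2$ is $v_2$ times a number in $(0,1]$, we have $|u_1|+|u_2|\le L$. After multiplication by $b/\Delta$, inequality (12) reads
$$|u_1|\sqrt{1+\beta}+|u_2|\sqrt{G_0(1+G_0\beta)}\le\sqrt{\beta\big(b^2+|u_1+G_0u_2|^2\big)}.$$
By the Cauchy–Schwarz inequality, the square of the left side is at most
$$(|u_1|+G_0|u_2|)(|u_1|+|u_2|)+\beta(|u_1|+G_0|u_2|)^2\le L^2+\beta\big(|u_1+G_0u_2|^2+G\rho\big).$$
Now (28) completes the proof. ∎

## References

[1] S. Rini, D. Tuninetti and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," *IEEE Trans. Inf. Theory*, vol. 58, 2012. Numbering follows arXiv:1010.5806.

[2] N. Devroye, P. Mitran and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

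[3] W. Wu, S. Vishwanath and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] I. Marić, R. Yates and G. Kramer, "Capacity of interference channels with partial transmitter cooperation," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] I. Marić, A. Goldsmith, G. Kramer and S. Shamai, "On the capacity of interference channels with one cooperating transmitter," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[7] J. Jiang, I. Marić, A. Goldsmith, S. Shamai and S. Cui, "On the capacity of a class of cognitive Z-interference channels," arXiv:1007.1811.

[8] M. Vaezi and M. Vu, "Superposition coding-based bounds and capacity for the cognitive Z-interference channels," arXiv:1101.1920.

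[9] S. Rini, E. Kurniawan and A. Goldsmith, "Primary rate-splitting achieves capacity for the Gaussian cognitive interference channel," arXiv:1204.2083.

[10] S. Rini and C. Huppert, "On the capacity of the cognitive interference channel with a common cognitive message," arXiv:1208.3984.

[11] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[12] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[13] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[14] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[15] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

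[16] A. Motahari and A. Khandani, "Capacity bounds for the Gaussian interference channel," arXiv:0801.1306.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.
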